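# A Bayesian sparse copula factor model with optimal detection of weak factors from mixed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of factors in a high-dimensional sparse Gaussian copula factor model. The margins are unknown and may be binary, ordinal, count-valued or continuous. We combine the adaptive spike and slab prior of Ohn, Lin and Kim with Hoff's extended rank likelihood. When the true number of factors is bounded, the posterior concentrates on it once the strength of the weakest factor exceeds a constant multiple of $\sqrt{s\log(p\vee n)/n}$, where $s$ is the unknown sparsity. This rate does not depend on the strength of the other factors, and individual loadings may be arbitrarily small. A lower bound of order $\sqrt{s\log(ep/s)/n}$ holds even if the latent Gaussian sample is observed. The main tool is a dimension-free information inequality: the signs of a Gaussian factor model retain a constant fraction of its Hellinger distance from every other Gaussian law, modulo rescaling of the coordinates.

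## 1 Introduction

In this paper, we determine how weak a factor may be and still be counted, when the data are of mixed type and other factors are strong. We consider the Gaussian copula factor model of Murray et al. (2013),
$$
Y_{ij}=g_j(Z_{ij}),\qquad Z_1,\dots,Z_n\overset{\rm iid}{\sim}N(0,C(B)),\qquad C(B):=\operatorname{corr}(BB^\top+I). \tag{1.1}
$$
Here $B$ is a $p\times\xi$ loading matrix, $\xi$ is the *factor dimensionality*, and $g_1,\dots,g_p$ are unknown nondecreasing functions. The model contains the Gaussian factor model with unequal noise variances and the probit models of item response theory. The true loading matrix $B^\star$ has $r$ columns and at most $s$ nonzero rows. We write $\lambda_1\ge\dots\ge\lambda_r$ for the eigenvalues of $B^{\star\top}B^\star$.

A factor that affects all $s$ variables appreciably has an eigenvalue of order $s$. With discrete data it acts nonlinearly and creates large spurious "difficulty factors" (McDonald and Ahlawat, 1974). It is therefore unclear whether a further factor with a vanishing eigenvalue can be detected at the Gaussian rate.

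On the frequentist side, Cai, Ma and Wu (2015) showed that this rate is $\sqrt{s\log(ep/s)/n}$ for Gaussian data with equal noise variances and factors of comparable strength. In copula models, one usually starts from a pairwise estimate of the latent correlation matrix. On $s\times s$ blocks, the resulting error bounds are of order $\lambda_1\sqrt{s\log p/n}$ for continuous margins (Mitra and Zhang, 2014) and $s\sqrt{\log p/n}$ for binary margins (Fan et al., 2017). The information criterion of Chen and Li (2022) treats discrete data directly, but needs $\lambda_r$ to diverge.

On the Bayesian side, Gao and Zhou (2015) proved rank consistency for Gaussian data with orthogonal loadings and eigenvalues of constant order. Ohn, Lin and Kim (2024) introduced the adaptive spike and slab (AdaSS) prior, which penalizes the product of the sparsity and the factor dimensionality. For Gaussian data with equal noise variances, they obtained the detection rate $(1+\lambda_1)\sqrt{sr\log(p\vee n)/n}$ under a minimum signal condition on every nonzero row. They asked for a theory of the extension of their method to (1.1). For that model, Murray et al. (2013) proved posterior consistency in fixed dimension using the extended rank likelihood of Hoff (2007). Hoff, Niu and Wellner (2014) proved local asymptotic normality of this likelihood for continuous margins, also in fixed dimension.

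We answer the question of Ohn, Lin and Kim for bounded $r$, with a stronger conclusion than the analogue of their theorem. The posterior finds $r$ at the rate $\sqrt{s\log(p\vee n)/n}$, uniformly over nondegenerate margins. Neither $\lambda_1$ nor a minimum signal condition on the rows appears. When $\lambda_1\asymp s$, their theorem needs $n\gg s^3\log p$ Gaussian observations, whereas ours needs $n\gg s\log(p\vee n)$ observations, which may be binary.

The proof has three ingredients. The first is the information inequality for signs (Theorem 5), which cannot be obtained from quadratic statistics (Remark 2). The second is a comparison of the extended rank likelihood with a true likelihood. The third is a comparison of each overfitted model with the truth restricted to that model's own support.

Section 2 defines the posterior, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

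### 1.1 Notation

We write $\ell:=\log(p\vee n)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the Euclidean or spectral norm, the Frobenius norm and the largest absolute entry. For $J\subset[p]$, $B_J$ consists of the rows of $B$ in $J$, while $Y_J$ and $Z_J$ consist of the columns of the $n\times p$ data matrices in $J$. The letter $D$ always denotes a positive diagonal matrix.

The standard normal density and distribution function are $\phi$ and $\Phi$. The law of an $n\times p$ matrix with independent $N(0,C)$ rows is $\mathsf P_C$. The Hellinger distance is defined by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$; it dominates the total variation distance. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$, $p$ or $s$.

## 2 Prior and posterior distributions

### 2.1 Prior distribution

Fix an upper bound $q$ on the factor dimensionality and a hyperparameter $A\ge1$. Draw the row support $S$ and the factor dimensionality $\xi=k$ with probability proportional to
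$$
w(S,k):=\binom p{|S|}^{-1}e^{-A|S|k\ell}\quad(S\ne\emptyset,\ 1\le k\le q),\qquad w(\emptyset,0):=1.
$$
Given $(S,k)$, the entries of $B_S\in\mathbb R^{|S|\times k}$ are independent standard Laplace variables, and the other rows are zero. Call this conditional law $\pi_{S,k}$ and the whole prior $\Pi$. It is the AdaSS prior with the column labels summed out and the model without factors added.

### 2.2 Posterior distribution

For $y\in\mathbb R^{n\times p}$, let
$$
\mathcal D(y):=\{z:\ y_{ij}<y_{i'j}\Rightarrow z_{ij}<z_{i'j}\text{ for all }i,i',j\}.
$$
The extended rank likelihood is $L(C):=\mathsf P_C(\mathcal D(Y))$, and the posterior is
$$
\Pi(dB\mid Y)\propto L(C(B))\,\Pi(dB).
$$
No prior on the margins is needed, and their types need not be specified.

For computation, one can augment the latent Gaussian sample as in Murray et al. (2013). Its entries have truncated normal full conditionals. Given that sample, the target is an AdaSS posterior with unit noise variance. We make no claim about mixing times.

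## 3 Asymptotic properties of the posterior distribution

Throughout, $\bar r\ge1$, $b\ge1$ and $\kappa\in(0,1)$ are fixed. All other quantities, including the margins, may depend on $n$. We assume $s\ge1$ and $q\ge r$. We write $C^\star:=C(B^\star)$, $S^\star$ for the row support of $B^\star$, and $\mathsf E$ for expectation under the truth.

### 3.1 Class of loading matrices and margins

A factor that loads on one variable is absorbed into that variable's margin. Strength must therefore be measured through dependence between variables. Let
$$
\zeta_r(C):=\max_{J\subset[p]}\sigma_r\big(C_{JJ}^{-1/2}C_{JJ^c}C_{J^cJ^c}^{-1/2}\big),\qquad \zeta_0(C):=1,
$$
where $\sigma_r$ is the $r$th singular value, taken to be zero if it does not exist. This is the largest $r$th canonical correlation between two disjoint groups of variables. Define
$$
\mathcal B(s,r,\zeta):=\Big\{B\in\mathbb R^{p\times r}:\ B\text{ has at most $s$ nonzero rows},\ \max_j\|B_{\{j\}}\|\le b,\ \zeta_r(C(B))\ge\zeta\Big\}.
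$$
Let $\mathcal G(\kappa)$ be the set of $g=(g_1,\dots,g_p)$ for which no $Y_{1j}$ has an atom of mass greater than $1-\kappa$. We comment on these conditions.

- The bound on the rows keeps the idiosyncratic share of each variance away from zero. It allows $\lambda_1\asymp s$.

- The quantity $\zeta_r$ is a scale-free eigengap. If $B_J^\top B_J\succeq\gamma I$ and $B_{J^c}^\top B_{J^c}\succeq\gamma I$, then $\zeta_r\ge\gamma/(1+\gamma)$. Indeed, $\sigma_r((I+B_JB_J^\top)^{-1/2}B_J)^2\ge\gamma/(1+\gamma)$, and likewise for $J^c$.

- In particular, if the rows $u_j$ of $B(B^\top B)^{-1/2}$ satisfy $\|u_j\|^2\le1/(4r)$, then
$$
\zeta_r(C(B))\ge\lambda_r/(4+\lambda_r). \tag{3.1}
$$
To see this, note that for random signs the mean of $\|\sum_j\pm u_ju_j^\top\|_F^2$ is at most $1/4$. Some split therefore has both Gram matrices at least $B^\top B/4$.

### 3.2 Posterior consistency of the factor dimensionality

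Put
$$
\epsilon:=\sqrt{As\log(p\vee n)/n}.
$$

**Theorem 1.** *There are constants $A_0=A_0(\bar r,b)$ and $M=M(\bar r,b,\kappa)$ such that, if $A\ge A_0$, $\epsilon\to0$ and $\zeta>M\epsilon$, then*
$$
\inf_{0\le r\le\bar r}\ \inf_{B^\star\in\mathcal B(s,r,\zeta)}\ \inf_{g\in\mathcal G(\kappa)}\mathsf E\big[\Pi(\xi=r\mid Y)\big]\to1 .
$$

The control of overestimation needs no eigengap and no condition on the margins, and it allows $r$ to grow.

**Theorem 2.** *There is a constant $K_0=K_0(b)$ such that, with $\delta:=K_0\log n/(A\ell)$,*
$$
\mathsf E\big[\Pi\big(|S|\,\xi\le(1+\delta)\,r\,|S\cap S^\star|\ \big|\ Y\big)\big]\to1
$$
*uniformly over $r,s\le n$, $B^\star\in\mathcal B(s,r,0)$ and all nondecreasing $g_1,\dots,g_p$. In particular, the posterior concentrates on $\xi\le(1+\delta)r$.*

**Remark 1.** The prior does not use $s$, $\lambda_1$, $\zeta$ or the margins. Letting $A\to\infty$ arbitrarily slowly also removes its dependence on $\bar r$ and $b$, at the price of the factor $\sqrt A$ in $\epsilon$.

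The next result shows that the detection rate cannot be improved, whatever the first $r-1$ factors are.

**Proposition 3.** *There is a universal $a_0>0$ with the following property. Let $r\ge1$, $4\le s\le p$,*
$$
0<\zeta\le a_0\big(1\wedge\sqrt{s\log(ep/s)/n}\big),
$$
*and $B^0\in\mathcal B(\lfloor s/2\rfloor,r-1,\zeta)$. Any estimator of the factor dimensionality, even one that observes $Z$, errs with probability at least $1/4$ either at $B^0$ or at some $[B^0,\beta]\in\mathcal B(s,r,\zeta)$.*

For constant $A$, the two rates match when $\log(p\vee n)\lesssim\log(ep/s)$. This holds if $p\ge n^c$ and $s\le p^{1-c}$ for some $c>0$. The lower bound of Ohn, Lin and Kim (2024) contains the largest eigenvalue, but it uses a noise variance of the same order as that eigenvalue. It therefore does not conflict with Theorem 1.

### 3.3 Posterior concentration rate of the correlation matrix

We measure error by the relative Frobenius distance modulo scaling,
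$$
d(C,C^\star):=\inf_D\big\|C^{\star-1/2}(DCD-C^\star)C^{\star-1/2}\big\|_F .
$$

**Theorem 4.** *There is a constant $M=M(\bar r,b,\kappa)$ such that, if $\epsilon\to0$, then*
$$
\sup_{0\le r\le\bar r}\ \sup_{B^\star\in\mathcal B(s,r,0)}\ \sup_{g\in\mathcal G(\kappa)}\mathsf E\big[\Pi\big(d(C(B),C^\star)>M\epsilon\mid Y\big)\big]\to0 .
$$

If $d(C,C^\star)<\rho\le1/2$, then $(1-\rho)C^\star\preceq DCD\preceq(1+\rho)C^\star$ for some $D$, and hence $\|D^2-I\|\le\rho$. Theorem 4 thus implies $\|C-C^\star\|\lesssim\|C^\star\|\epsilon$, which is the spectral norm rate of Ohn, Lin and Kim. Unlike that bound, it retains accuracy $\epsilon$ in the weak directions.

### 3.4 The information in the signs

For $\theta=(m,\Sigma)$, let $\mathsf S_\theta$ be the law of $X=(\mathbb 1\{W_j>0\})_{j\le p}$, where $W\sim N(m,\Sigma)$. This law is unchanged when $\theta$ is replaced by $D\theta:=(Dm,D\Sigma D)$. Given $\theta^\star=(m^\star,\Sigma^\star)$, put $\Omega:=\Sigma^{\star-1}$ and
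$$
\|(u,\Delta)\|_\star^2:=u^\top\Omega u+\tfrac12\operatorname{tr}(\Omega\Delta\Omega\Delta),\qquad \bar d(\theta):=\inf_D\|D\theta-\theta^\star\|_\star .
$$
The norm $\|\cdot\|_\star$ is the Fisher norm of the Gaussian model at $\theta^\star$.

**Theorem 5.** *There is $c=c(\bar r,b)>0$ such that the following holds in every dimension $p$. Let $\Sigma^\star=BB^\top+I$, where $B$ has at most $\bar r$ columns and rows of norm at most $b$, and let $\|m^\star\|_\infty\le b$. Then, for every $\theta=(m,\Sigma)$ with $\Sigma\succ0$,*
$$
h(\mathsf S_\theta,\mathsf S_{\theta^\star})\ge c\,(\bar d(\theta)\wedge1).
$$
*Consequently, $h(\mathsf S_\theta,\mathsf S_{\theta^\star})\asymp\inf_Dh\big(N(D\theta),N(\theta^\star)\big)$.*

The alternative $\theta$ is arbitrary, and no identifiability or eigenvalue condition is imposed on $B$.

**Remark 2** (Quadratic statistics are not enough). Take $p=s$ variables in two equal groups, with $m_j=0$ in the first and $m_j=-1$ in the second. Compare $\Sigma_0=I+\mathbf 1\mathbf 1^\top$ with $\Sigma_1=\Sigma_0+(\gamma/s)vv^\top$, where $v=\pm1$ on the two groups and $\gamma\le1$. For large $s$, Theorem 5, (3.1) and (A.3) below give $h\gtrsim\gamma$. Yet every quadratic polynomial $T$ in $X$ satisfies
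$$
|\mathsf E_1T-\mathsf E_0T|\lesssim(\gamma/s)\operatorname{sd}_0(T).
$$

Indeed, by averaging over permutations within groups, we may assume that $T$ is a quadratic in the two group means. The expectations of its five nonconstant monomials change by $O(\gamma/s)$. Their covariance matrix converges to that of the same monomials in $\Phi(f)$ and $\Phi(f-1)$, with $f\sim N(0,1)$. This limit is nonsingular, since the five functions vanish at different rates as $f\to-\infty$.

Every linear combination of pairwise sample frequencies thus has signal-to-noise ratio $O(\gamma\sqrt n/s)$. At $\gamma\asymp\sqrt{s\ell/n}$, this tends to zero whenever $\ell=o(s)$.

## 4 Concluding remarks

We showed that the AdaSS prior with the extended rank likelihood counts factors at the Gaussian detection rate. Unknown margins, discretization and strong factors together cost only a constant.

Two limitations remain. First, the constant in Theorem 5 comes from a compactness argument, so Theorems 1 and 4 are restricted to bounded $r$. We do not know the right dependence on $r$. Second, the results concern the exact posterior. In view of Berthet and Rigollet (2013), one should not expect a polynomial-time method to attain this rate in all sparse regimes.

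## Appendix A. Proofs

### A.1 Proofs of Theorems 1, 2 and 4

We take $n$ large in terms of the fixed constants. Let $L_J$ be the rank likelihood of the columns in $J$. The rank likelihood makes sense for covariance matrices, is invariant under $C\mapsto DCD$, and factorizes over the blocks of a block diagonal matrix. For $S_0\subset S^\star$, let $C^{S_0}$ be the correlation matrix obtained by setting the rows of $B^\star$ outside $S_0$ to zero.

The lemmas are proved in Appendix B.

**Lemma 6.** *Let $r,s\le n$. For every nonempty $S_0\subset S^\star$ and all data,*
$$
\int L(C(B))\,\pi_{S_0,r}(dB)\ge n^{-6r|S_0|}L(C^{S_0}).
$$

In the presence of ties, $L$ is not the likelihood of a statistic. We therefore introduce a second model. A matrix $Z$ is determined by its columnwise ranks $R$ and order statistics $U$. Let $\mathsf Q_C$ be the law under which $R$ and $U$ are independent, with $R$ distributed as under $\mathsf P_C$ and $U$ as under $\mathsf P_I$. The data are still $Y_{ij}=g_j(Z_{ij})$.

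**Lemma 7.** *Let $s\le n$ and $K_1:=13(1+2b^2)$. There is an event $\mathcal E$ of probability at least $1-3/n$ such that, for every $J\subset[p]$, every positive definite correlation matrix $C$ and every $\varphi=\varphi(Y_J)\ge0$,*
$$
\mathsf E\Big[\mathbb 1_{\mathcal E}\,\varphi\,\frac{L_J(C)}{L_J(C^\star)}\Big]\le n^{K_1r|J\cap S^\star|}\,\mathsf Q_C[\varphi].
$$

#### A.1.1 Proof of Theorem 2

Fix $(S,k)$, and put $S_0=S\cap S^\star$ and $s_0=|S_0|$. If $B$ is supported on $S$, factorization gives
$$
L(C(B))/L(C^{S_0})=L_S(C(B))/L_S(C^\star).
$$
In the denominator of the posterior, keep only the model $(S_0,r)$, or the empty model if $S_0=\emptyset$. Lemmas 6 and 7 yield
$$
\mathsf E[\mathbb 1_{\mathcal E}\Pi(S,k\mid Y)]\le n^{(K_1+6)rs_0}\binom p{s_0}\binom p{|S|}^{-1}e^{-A\ell j},\qquad j:=|S|k-rs_0 .
$$

We sum this bound over the models with $j>\delta rs_0$. For given $S_0$, the sum of the binomial factors over $S\supset S_0$ with $|S|=m$ is at most $\binom m{s_0}\le2^m$. The sum of $2^m$ over pairs $(m,k)$ with $mk=j+rs_0$ is at most $4^{j+rs_0}$. There are at most $n^{rs_0}$ sets $S_0$ of size $s_0$. The total is therefore at most
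$$
\sum_{s_0=0}^{|S^\star|}n^{(K_1+8)rs_0}\sum_{j>\delta rs_0}(4e^{-A\ell})^j .
$$
For $n\ge64$ and $j>\delta rs_0$, we have
$$
(4e^{-A\ell})^j\le e^{-2A\ell j/3}\le n^{-j/3}n^{-K_0rs_0/3}.
$$
With $K_0=3(K_1+9)$, the total is $O(n^{-1/3})$. ∎

#### A.1.2 Proof of Theorem 4

We use the prior mass and testing scheme of Ghosal, Ghosh and van der Vaart (2000), with type II errors computed under $\mathsf Q_C$. Here $K$ denotes constants depending only on $\bar r$ and $b$.

Apply Lemma 6 with $S_0=S^\star$, or use the empty model if $S^\star=\emptyset$. The total mass of $w$ is at most 2. By Lemma 7, any set $\mathcal U$ and test $\varphi$ satisfy
$$
\mathsf E[\Pi(\mathcal U\mid Y)]\le\frac3n+\mathsf E\varphi+e^{Kn\epsilon^2}\int_{\mathcal U}\mathsf Q_{C(B)}[1-\varphi]\,\Pi(dB). \tag{A.1}
$$

By Theorem 2, we may restrict to $|S|k\le N:=\lceil(1+K_0)\bar rs\rceil=o(n)$. Within these models, $\|B\|_\infty>n$ has prior probability at most $Ne^{-n}$. This event is negligible by (A.1) with $\varphi=0$. It remains to treat
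$$
\mathcal U:=\{B:\ |S|k\le N,\ \|B\|_\infty\le n,\ d(C(B),C^\star)>M\epsilon\}.
$$

*Reduction to signs.* The interval $\{z:g_j(z)=g_j(0)\}$ contains zero and has normal measure at most $1-\kappa$. One of its endpoints $t_j^\star$ therefore satisfies $\kappa/2\le\Phi(t_j^\star)\le1-\kappa/2$. Almost surely, $X_{ij}:=\mathbb 1\{Z_{ij}>t_j^\star\}$ is a nondecreasing function of $Y_{ij}$. Under the truth, the rows of $X$ have law $\mathsf S_{\theta^\star}$, where $\Sigma^\star=B^\star B^{\star\top}+I$ and $\|m^\star\|_\infty$ is bounded in terms of $b$ and $\kappa$.

*Discretization.* Let $\eta=n^{-12}$. For each $(S,k)$, partition $\mathbb R^{|S|\times k}$ into cubes of side $\eta$. Choose one point $B'\in\mathcal U$ from each cube that meets $\mathcal U$. Put $J=S\cup S^\star$. For $t\in(\eta\mathbb Z\cap[-n^3,n^3])^J$, let $\mathsf S_{B',t}$ be the sign law of $N(-t,B_J'B_J'^\top+I)$. There are at most $e^{Kn\epsilon^2}$ tuples $(S,k,B',t)$.

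We claim that if $B\in\mathcal U$ is in the cube of $B'$, then every $E\subset\{0,1\}^{n\times J}$ satisfies
$$
\mathsf Q_{C(B)}(X_J\in E)\le e^{-n}+e\sum_t\mathsf S_{B',t}^{\otimes n}(E). \tag{A.2}
$$
Generate the ranks from a matrix $W$ with $N(0,B_JB_J^\top+I)$ rows. Then $X_J=x$ implies $W\in\mathcal D(x)$. The variances are at most $n^3$, so $\|W\|_\infty>n^3$ has probability at most $e^{-n}$.

Suppose $z\in\mathcal D(x)$ and $\|z\|_\infty\le n^3$. Let $t_j$ be the smallest grid point not below any $z_{ij}$ with $x_{ij}=0$. Thresholding $z+\eta x$ at $t$ then gives $x$.

The covariance matrices for $B$ and $B'$ are at least $I$ and differ by at most $2n^2\eta$ in spectral norm. Also $\|z\|_F^2\le n^8$. Hence the log density at $z$ under $B$ and that at $z+\eta x$ under $B'$ differ by $O(n^{10}\eta)\le1$. Integrating over $z$ and summing over $x\in E$ proves (A.2).

*The test.* Both $C(B')$ and $C^\star$ agree with the identity outside $J\times J$. Theorem 5, applied on $J$, shows that $\mathsf S_{B',t}$ is at Hellinger distance at least $c'M\epsilon$ from the true sign law, once $M\epsilon\le1$. Here $c'=c'(\bar r,b,\kappa)>0$. The likelihood ratio test between the two product laws has both errors at most $e^{-c'^2M^2n\epsilon^2/2}$.

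Let $\varphi$ be the maximum of these tests over all tuples. By (A.2),
$$
\mathsf E\varphi+\sup_{B\in\mathcal U}\mathsf Q_{C(B)}[1-\varphi]\le e^{-n}+e^{(K-c'^2M^2/2)n\epsilon^2}.
$$
Since $\epsilon\to0$ and $n\epsilon^2\to\infty$, the right side of (A.1) tends to zero for large $M$. ∎

#### A.1.3 Proof of Theorem 1

With $A_0=2K_0\bar r$, we have $\delta r<1$, so Theorem 2 excludes $\xi>r$.

Suppose $B$ has fewer than $r$ columns. Put $\Delta=DC(B)D-C^\star$ and $\rho=\|C^{\star-1/2}\Delta C^{\star-1/2}\|$. Then $|x^\top\Delta y|^2\le\rho^2(x^\top C^\star x)(y^\top C^\star y)$ for all $x,y$. Taking $x$ and $y$ supported on $J$ and $J^c$ gives
$$
\|C_{JJ}^{\star-1/2}\Delta_{JJ^c}C_{J^cJ^c}^{\star-1/2}\|\le\rho.
$$
The block $(DC(B)D)_{JJ^c}$ has rank less than $r$. Weyl's inequality therefore gives
$$
d(C(B),C^\star)\ge\zeta_r(C^\star). \tag{A.3}
$$
Since $\zeta_r(C^\star)>M\epsilon$, Theorem 4 excludes $\xi<r$. ∎

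### A.2 Proof of Theorem 5

For a direction $v=(u,\Delta)$, let $\psi_v$ be the Gaussian score at $\theta^\star$, so that $\|\psi_v\|_{L^2}=\|v\|_\star$. The score of $X$ is $\mathsf E[\psi_v\mid X]$, and we put
$$
\iota(v):=\|\mathsf E[\psi_v\mid X]\|_{L^2}.
$$
For a diagonal matrix $a$, the direction $v_a:=(am^\star,a\Sigma^\star+\Sigma^\star a)$ rescales the coordinates. Hence $\iota(v_a)=0$.

Since $\Omega\preceq I$, we have $\|\Omega^{1/2}a\Sigma^{\star1/2}\|_F^2\le(1+b^2)\|a\|_F^2$. Direct computation gives
$$
\|v_a\|_\star^2=\|\Omega^{1/2}am^\star\|^2+\|a\|_F^2+\|\Omega^{1/2}a\Sigma^{\star1/2}\|_F^2.
$$
Expanding $(I+a)\theta$ in whitened coordinates now shows that, for $\|\theta-\theta^\star\|_\star\le1$,
$$
\|a\|_F\le\|v_a\|_\star\lesssim\|a\|_F,\qquad
\|(I+a)\theta-\theta-v_a\|_\star\lesssim\|a\|_F\big(\|a\|_F+\|\theta-\theta^\star\|_\star\big). \tag{A.4}
$$

The central step is the infinitesimal form of the theorem.

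**Lemma 8.** *There is $c_1=c_1(\bar r,b)>0$ such that $\iota(v)\ge c_1\inf_a\|v-v_a\|_\star$ for every $v$.*

Let $\|\cdot\|_J$ and $\bar d_J$ denote $\|\cdot\|_\star$ and $\bar d$ for the marginals on $J$. These marginals also satisfy the hypotheses of Theorem 5.

**Lemma 9.** *There are $\eta_0>0$ and $K_2\ge1$, depending only on $b$, with the following property. If $|J|\ge3$, $0<\eta\le\eta_0$, and $\bar d_{J\setminus\{j\}}(\theta)\le\eta$ for every $j\in J$, then $\bar d_J(\theta)\le K_2\eta$.*

*Nearby alternatives.* Let $0<\bar d(\theta)\le d_0$ for a small constant $d_0$. Rescale $\theta$ so that $v:=\theta-\theta^\star$ satisfies $\rho:=\|v\|_\star\le2\bar d(\theta)$.

If $\|v-v_a\|_\star\le\rho/4$ for some $a$, then $\|a\|_F\le2\rho$. By (A.4),
$$
\|(I-a)\theta-\theta^\star\|_\star\le\rho/4+O(\rho^2)<\rho/2,
$$
which is impossible. Lemma 8 therefore gives $\iota(v)\ge c_1\rho/4$.

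Gaussian hypercontractivity gives $\|\psi_v\|_{L^4}\le3\rho$. By Hölder's inequality,
$$
\|\mathsf E[\psi_v\mid X]\|_{L^1}\ge\iota(v)^3/(9\rho^2)\gtrsim\rho .
$$

Let $\varrho$ be the density of $N(\theta)$ with respect to $N(\theta^\star)$. Whiten so that $\theta^\star=(0,I)$ and $\theta=(u,I+\Delta)$. Then
$$
\mathsf E\varrho^2=\det(I-\Delta^2)^{-1/2}e^{u^\top(I-\Delta)^{-1}u}=1+\rho^2+u^\top\Delta u+O(\rho^4), \tag{A.5}
$$
and $\mathsf E[\varrho\psi_v]=\rho^2+u^\top\Delta u/2$. It follows that $\|\varrho-1-\psi_v\|_{L^2}=O(\rho^2)$. For small $d_0$,
$$
2h(\mathsf S_\theta,\mathsf S_{\theta^\star})\ge\|\mathsf E[\varrho-1\mid X]\|_{L^1}\gtrsim\rho\ge\bar d(\theta).
$$

*Distant alternatives.* Put $\eta=\eta_0\wedge(d_0/K_2)$ and suppose $\bar d(\theta)>\eta$. Choose a minimal set $J$ with $\bar d_J(\theta)>\eta$. Marginalization decreases $h$, so it suffices to bound the distance on $J$ below by a constant.

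If $|J|\ge3$, Lemma 9 gives $\eta<\bar d_J(\theta)\le d_0$, and the previous step applies.

If $|J|\le2$, the marginals of $\theta^\star$ range over a compact set. Rescale $\theta$ to have the same variances as $\theta^\star$. Along a sequence with Hellinger distance tending to zero, the univariate probabilities force $m_J-m_J^\star\to0$. A bivariate orthant probability is continuous and strictly increasing in the correlation on $[-1,1]$, so the difference of the correlations also tends to zero. This contradicts $\bar d_J>\eta$.

Finally, (A.5) gives $\inf_Dh(N(D\theta),N(\theta^\star))\lesssim\bar d(\theta)\wedge1$. Together with the data processing inequality, this proves the last assertion. ∎

### A.3 Proof of Proposition 3

Let $m=\lfloor s/2\rfloor$ and $\gamma=4\zeta\le1/2$. Draw $v$ uniformly among vectors with $m$ entries equal to $\pm1$ and all others zero, supported on the $p'\ge p/2$ zero rows of $B^0$. Put $\beta=\tau v$, where $\tau^2/(1+\tau^2)=\gamma/m$.

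Splitting the support of $v$ as evenly as possible gives a canonical correlation of at least $\gamma/(3+\gamma)\ge\zeta$. Hence $[B^0,\beta]\in\mathcal B(s,r,\zeta)$. On the $p'$ coordinates, its correlation matrix is $I+\Delta_v$, where $\Delta_v$ is the off-diagonal part of $(\gamma/m)vv^\top$. The other coordinates are independent of these and have the same law as under $B^0$.

Let $v'$ be an independent copy of $v$. The $\chi^2$ divergence of the mixture from the law under $B^0$ satisfies
$$
1+\chi^2=\mathsf E\det(I-\Delta_v\Delta_{v'})^{-n/2}.
$$
Put $a=\gamma^2/m^2$ and $T=v^\top v'$, and let $o$ be the size of the overlap of the supports. The determinant is 1 if $o\le1$. For $o\ge2$, restricting to the overlap shows that it equals
$$
(1-a)^{o-2}\big[(1+a(o-1))^2-aT^2\big]\ge1-aT^2 .
$$
Here we used $(1-x)(1+x)^2\ge1$ for $0\le x\le1/2$. Thus $1+\chi^2\le\mathsf Ee^{naT^2}$, where $na\le48a_0^2\log(ep'/m)/m$.

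The variable $T$ is a symmetric random walk stopped at an independent hypergeometric $(p',m,m)$ time. Lemma 1 of Cai, Ma and Wu (2015) states that $\mathsf E\exp\{xT^2\log(ep'/m)/m\}\to1$ as $x\downarrow0$, uniformly in $m\le p'$. For small $a_0$ we get $\chi^2\le1$. The total variation distance is then at most $1/2$, so the two error probabilities sum to at least $1/2$. ∎

## Appendix B. Proofs of the lemmas in Appendix A

### B.1 Proof of Lemma 6

Work on the coordinates in $S_0$. Put $\Sigma=BB^\top+I$, and define $\Sigma^\star$ likewise. The event $\|B-B_{S_0}^\star\|_\infty\le n^{-5}$ has probability at least $2n^{-6r|S_0|}$ under $\pi_{S_0,r}$. On it, $\|\Sigma-\Sigma^\star\|\le\eta:=n^{-3}$. Therefore
$$
\Sigma^\star\preceq\Sigma':=\frac{\Sigma}{1-\eta}\preceq\frac{1+\eta}{1-\eta}\Sigma^\star .
$$
The density of $\mathsf P_{\Sigma'}$ with respect to $\mathsf P_{\Sigma^\star}$ is everywhere at least $((1-\eta)/(1+\eta))^{n|S_0|/2}\ge1/2$. Hence $L_{S_0}(\Sigma)=L_{S_0}(\Sigma')\ge L_{S_0}(\Sigma^\star)/2$. ∎

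### B.2 Proof of Lemma 7

Given $U$, the data can only take values $y$ whose columns are rearrangements of the vectors $g_j(U_j)$. For such $y$, the event $Y=y$ occurs exactly when $R\in\mathcal D(y)$. Thus, under $\mathsf Q_C$, the function $L_J(C)$ is the conditional likelihood of $Y_J$ given $U$. The law of $U$ does not depend on $C$, so
$$
\mathsf Q_{C^\star}[\varphi L_J(C)/L_J(C^\star)]=\mathsf Q_C[\varphi].
$$
It suffices to bound $d\mathsf P_{C^\star}/d\mathsf Q_{C^\star}$ for the columns in $J$, on one event for all $J$.

Put $\Theta=(C_{JJ}^\star)^{-1}-I$ and $H(Z)=\frac12\operatorname{tr}(\Theta Z_J^\top Z_J)$. The matrix $\Theta$ is supported on $S_0\times S_0$, where $S_0=J\cap S^\star$. Under $\mathsf P_I$, the ranks and order statistics are independent. With respect to $\mathsf P_I$, the two laws therefore have densities proportional to $e^{-H}$ and $\mathsf E_I[e^{-H}\mid R]$, with the same constant. Jensen's inequality gives
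$$
\log\frac{d\mathsf P_{C^\star}}{d\mathsf Q_{C^\star}}(Z_J)\le\mathsf E_I[H\mid R]-H(Z).
$$

Let $\hat Z=\mathsf E_I[Z\mid R]$ be the matrix of normal scores. Let $z_j$ and $\eta_j$ be the columns of $Z$ and $Z-\hat Z$. Let $v_n$ be the sum of the variances of the $n$ standard normal order statistics. Then $\mathsf E_I[Z^\top Z\mid R]=\hat Z^\top\hat Z+v_nI$.

We now use the identity $\sum_k\Theta_{jk}C_{jk}^\star=0$, a cancellation also exploited by Hoff, Niu and Wellner (2014). It gives
$$
\mathsf E_I[H\mid R]-H(Z)=\sum_{j,k}\Theta_{jk}\Big[\tfrac12\eta_j^\top\eta_k-\eta_j^\top(z_k-C_{jk}^\star z_j)\Big]+\tfrac12v_n\operatorname{tr}\Theta. \tag{B.1}
$$

The empirical measure $\mu_n$ of a standard normal sample satisfies $\mathsf EW_2^2(\mu_n,N(0,1))\lesssim(\log\log n)/n$ (Bobkov and Ledoux, 2019, Corollary 6.14). The quantile formula for $W_2$ then gives $v_n\le n\mathsf EW_2^2\le\log n$.

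Sorting is 1-Lipschitz, so $\|\eta_j\|$ is a 1-Lipschitz function of $z_j$ with mean at most $\sqrt{v_n}$. Given $z_j$, the variable $\eta_j^\top(z_k-C_{jk}^\star z_j)$ is centered normal with variance at most $\|\eta_j\|^2$. Gaussian concentration and a union bound show that
$$
\mathcal E:=\big\{\|\eta_j\|^2\le9\log n,\ \ |\eta_j^\top(z_k-C_{jk}^\star z_j)|\le8\log n\ \text{ for all }j,k\in S^\star\big\}
$$
has probability at least $1-3/n$. On $\mathcal E$, (B.1) is at most $13\log n\sum_{j,k}|\Theta_{jk}|$.

Finally, write $B=B_{S_0}^\star$ and $D^2=\operatorname{diag}(BB^\top+I)$. On $S_0$,
$$
\Theta=D^2-I-DB(I+B^\top B)^{-1}B^\top D .
$$
Since $\|B(I+B^\top B)^{-1}B^\top\|_F\le\sqrt r$, we obtain $\sum_{j,k}|\Theta_{jk}|\le(1+2b^2)r|S_0|$. ∎

### B.3 Proof of Lemma 8

We reveal a noisy Gaussian observation of the strong factors, as in stochastic localization (El Alaoui and Montanari, 2022). Its noise will be large enough that it can be simulated from $X$, yet small enough that the strong factors act almost linearly once it is given.

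Suppose the lemma is false. Then there is a sequence of dimensions, parameters $\theta^\star$ and directions $v=(u,\Delta)$ with
$$
\|v\|_\star=\inf_a\|v-v_a\|_\star=1,\qquad\iota(v)\to0.
$$
Limits and implied constants below refer to this sequence.

Rotate $B$ to have orthogonal columns. After passing to a subsequence, $B=[B_1,B_2]$ has fixed block sizes, $\|B_2\|_F=O(1)$, and the smallest eigenvalue $\lambda$ of $\Lambda:=B_1^\top B_1$ tends to infinity. If $B_1$ is empty, omit Step 2 and all terms involving $B_1$.

Write $W=m^\star+B_1f_1+B_2f_2+\varepsilon$, where $f=(f_1,f_2)$ and $\varepsilon$ are independent standard normal vectors. Let $\Sigma_2=I+B_2B_2^\top$, and let $P$ be the orthogonal projection onto the span of $B_1$. Then $P\Sigma_2=P$ and $P_{jj}\le b^2/\lambda$.

*Step 1: decomposition of the direction.* Write uniquely
$$
u=B_1\nu+\mu,\qquad \Delta=B_1HB_1^\top+GB_1^\top+B_1G^\top+F,
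$$
where $H$ and $F$ are symmetric and $P\mu$, $PG$ and $PF$ vanish. The matrix $\Omega$ commutes with $P$. Its eigenvalues on the kernel of $P$ are of order one, and $B_1^\top\Omega B_1=\Lambda(I+\Lambda)^{-1}\to I$. Hence
$$
\|v\|_\star\asymp\|\nu\|+\|H\|_F+\|\mu\|+\|G\|_F+\|F\|_F. \tag{B.2}
$$

Choose a diagonal $a$ such that $F^\circ:=F-a\Sigma_2-\Sigma_2a$ has zero diagonal. Then $\|a\|_F=O(1)$ and $\|Pa\|_F=O(\lambda^{-1/2})$. Replace $v$ by $v-v_a$, and decompose it anew with the same letters. This leaves $\iota(v)$ unchanged, and $1\le\|v\|_\star=O(1)$ by (A.4). The new $F$ equals $(I-P)F^\circ(I-P)$, so
$$
\|PF^\circ\|_F+\|F-F^\circ\|_F=O(\lambda^{-1/2}). \tag{B.3}
$$

Consider the path
$$
f_1\sim N(t\nu,I+tH),\qquad W\mid f_1\sim N\big(m^\star+t\mu+(B_1+tG)f_1,\ \Sigma_2+tF\big).
$$
At $t=0$, the law of $W$ moves in direction $v$. Let $\psi$ be the score of $(f_1,W)$ at $t=0$. It is a polynomial of degree at most two in Gaussian variables and is bounded in $L^2$ by (B.2). It is therefore bounded in $L^4$. Moreover, $\|\mathsf E[\psi\mid X]\|_{L^2}=\iota(v)\to0$.

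*Step 2: side information.* Put $\alpha=\lambda^{-1/4}$ and
$$
V=f_1+(\alpha\Lambda)^{-1/2}\omega,
$$
where $\omega$ is an independent standard normal vector. We claim that
$$
\|\mathsf E[\psi\mid X,V]\|_{L^2}\to0. \tag{B.4}
$$

Fix $K>0$, and let $P_B$ project onto the span of $B$. Let $\hat f(X)$ minimize $\|P_B(X-\Phi(m^\star+Bx))\|$ over $\|x\|\le K$, with $\Phi$ applied coordinatewise. On $\{\|f\|\le K\}$,
$$
\phi(b+bK)\|B(\hat f-f)\|\le\big\|P_B\big(\Phi(m^\star+B\hat f)-\Phi(m^\star+Bf)\big)\big\|\le2\|P_B(X-\mathsf E[X\mid f])\|.
$$
The first inequality follows by taking the inner product with $B(\hat f-f)$, and the second follows from minimality. The right side has second moment at most $\bar r$, since the $X_j$ are independent given $f$.

Put $\hat V=\hat f_1+(\alpha\Lambda)^{-1/2}\omega$. Given $(f,W)$, the total variation distance $\tau$ between the laws of $V$ and $\hat V$ is at most $1\wedge\sqrt\alpha\,\|B(\hat f-f)\|$. Thus $\limsup\mathsf E\tau^2\le\Pr(\|f\|>K)$. Since $\hat V$ is a function of $X$ and independent noise, every function $T$ with $|T|\le1$ satisfies
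$$
\mathsf E[\psi T(X,V)]\le\mathsf E[\psi T(X,\hat V)]+2\mathsf E[|\psi|\tau]\le\iota(v)+2\|\psi\|_{L^2}\|\tau\|_{L^2}.
$$
Take the supremum over $T$, pass to the limit, and let $K\to\infty$. This shows that $\mathsf E[\psi\mid X,V]\to0$ in $L^1$. Boundedness in $L^4$ gives (B.4).

In particular, the score $\mathsf E[\psi\mid V]$ of $V$ tends to zero. Along the path, $V\sim N(t\nu,I+(\alpha\Lambda)^{-1}+tH)$, and $\alpha\lambda\to\infty$. Therefore $\nu\to0$ and $H\to0$. We may now set $\nu=0$ and $H=0$ in the path without affecting (B.4).

*Step 3: the conditional model.* Given $V$, we have $f_1\sim N(\bar f,\Gamma)$, where $\Gamma=(I+\alpha\Lambda)^{-1}$ and $\bar f=(I-\Gamma)V$. Note that $\bar f\sim N(0,I-\Gamma)$ and $\Gamma\to0$.

The conditional law of $W$ is Gaussian, with mean $\bar m=m^\star+B_1\bar f$ and covariance between $I$ and $\Sigma^\star$. The derivatives of its mean and covariance along the path are
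$$
\bar u:=\mu+G\bar f\qquad\text{and}\qquad F+G\Gamma B_1^\top+B_1\Gamma G^\top.
$$
We have $\|B_1\Gamma\|\le1/(\alpha\sqrt\lambda)\to0$. By (B.3), the covariance derivative is thus $F^\circ+o(1)$ in Frobenius norm.

Let $\iota_V$ be the analogue of $\iota$ for this conditional law. Its covariance is at least $I$, so $\iota_V(u',\Delta')\le\|u'\|+\|\Delta'\|_F$ for every direction. Hence (B.4) gives
$$
\mathsf E\big[\iota_V(\bar u,F^\circ)^2\big]\to0. \tag{B.5}
$$

*Step 4: two test statistics.* Condition on a value of $V$ with $\|\bar f\|\le1$, so that $\|\bar m\|_\infty\le2b$. All bounds below are uniform in that value. Define
$$
\tilde X_j:=\frac{X_j-\Phi(\bar m_j)}{\phi(\bar m_j)},\qquad y:=B_1(f_1-\bar f),\qquad e:=\tilde X-\mathsf E[\tilde X\mid f,V],
$$
and write $\tilde X=y+z+e$.

Given $f$, the coordinates of $e$ are independent, centered and uniformly bounded. The vector $y=Py$ is centered Gaussian with covariance at most $P/\alpha$. Taylor's theorem gives $|z_j|\lesssim y_j^2+|(B_2f_2)_j|$. Since
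$$
\sum_j(P_{jj}/\alpha)^2\le\bar rb^2/(\alpha^2\lambda)\to0,
$$
the norm $\|z\|$ is bounded in $L^4$.

By the Cauchy–Schwarz inequality, the derivative of the conditional mean of a statistic $T(X)$ in any direction is at most $\|T\|_{L^2}$ times $\iota_V$ of that direction. We apply this twice.

First take $T_1=\bar u^\top\tilde X$. Since $P\bar u=0$, it equals $\bar u^\top(z+e)$, so $\|T_1\|_{L^2}\lesssim\|\bar u\|$. The direction $(\bar u,F^\circ)$ leaves the variances fixed, and the density of each $W_j$ at zero is bounded below. The derivative of the mean of $T_1$ is therefore $\gtrsim\|\bar u\|^2$. It follows that
$$
\|\bar u\|\lesssim\iota_V(\bar u,F^\circ),\qquad\iota_V(0,F^\circ)\le\iota_V(\bar u,F^\circ)+\|\bar u\|\lesssim\iota_V(\bar u,F^\circ).
$$

Next take
$$
T_2=\tilde X^\top F^\circ\tilde X=y^\top F^\circ y+2y^\top F^\circ(z+e)+z^\top F^\circ z+2z^\top F^\circ e+e^\top F^\circ e .
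$$
By (B.3), the first two terms are $O(\alpha^{-1}\lambda^{-1/2})$ in $L^2$. The remaining terms are $O(1)$ in $L^2$; for the last one we use that $F^\circ$ has zero diagonal.

In direction $(0,F^\circ)$, the univariate laws are fixed. For $j\ne k$, Plackett's identity says that the derivative of $\mathsf E[X_jX_k\mid V]$ is $F_{jk}^\circ$ times the density of $(W_j,W_k)$ at the origin. This density is bounded below. Hence $\|F^\circ\|_F^2\lesssim\iota_V(0,F^\circ)$.

We have shown that, on $\{\|\bar f\|\le1\}$,
$$
\|\mu+G\bar f\|+\|F^\circ\|_F^2\lesssim\iota_V(\bar u,F^\circ).
$$
The vector $\bar f$ converges to a standard normal vector of fixed dimension. Thus (B.5) forces $\|\mu\|$, $\|G\|_F$ and $\|F^\circ\|_F$ to tend to zero. By (B.2) and (B.3), $\|v\|_\star\to0$, which contradicts $\|v\|_\star\ge1$. ∎

### B.4 Proof of Lemma 9

Assume $1,2,3\in J$ and put $J_i=J\setminus\{i\}$ for $i=1,2,3$. Choose scalings $D^{(i)}$ on $J_i$ with $\|D^{(i)}\theta-\theta^\star\|_{J_i}\le2\eta$.

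*The scalings nearly agree.* Let $\Sigma'=D\Sigma D$. The Frobenius norm of a matrix dominates the Euclidean norm of its eigenvalues, so
$$
\operatorname{tr}(\Sigma^{-1}\Sigma')=\|\Sigma^{-1/2}D\Sigma^{1/2}\|_F^2\ge\operatorname{tr}D^2.
$$
Likewise, $\operatorname{tr}(\Sigma'^{-1}\Sigma)\ge\operatorname{tr}D^{-2}$. Adding these inequalities gives
$$
\|D-I\|_F^2\le\|D-D^{-1}\|_F^2\le\operatorname{tr}\big[\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big].
$$

Apply this to the covariance matrices of $D^{(i)}\theta$ and $D^{(k)}\theta$ on $J_i\cap J_k$. Both are within $2\eta$ of the truth in the Fisher norm, because that norm decreases under marginalization. For small $\eta_0$, we obtain $\|D^{(i)}(D^{(k)})^{-1}-I\|_F\lesssim\eta$ on the overlap.

Let $D$ equal $D^{(1)}$ on $J_1$ and $D^{(2)}$ at coordinate 1. Then $\|D(D^{(i)})^{-1}-I\|_F\lesssim\eta$ on each $J_i$. By (A.4), $v:=D\theta-\theta^\star$ satisfies $\|v\|_{J_i}\lesssim\eta$ for $i=1,2,3$.

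*Three marginals control the norm.* Let $\Omega=(\Sigma_{JJ}^\star)^{-1}$ and $v=(u,\Delta)$. Put $\tilde u=\Omega^{1/2}u$ and $\tilde\Delta=\Omega^{1/2}\Delta\Omega^{1/2}$. Let $x_i$ be the $i$th column of $\Omega^{1/2}$, and let $P_i$ project onto $x_i^\perp$. The Schur complement formula gives
$$
\|v\|_{J_i}^2=\|P_i\tilde u\|^2+\tfrac12\|P_i\tilde\Delta P_i\|_F^2 .
$$

The Gram matrix of $x_1,x_2,x_3$ lies between $(1+3b^2)^{-1}I$ and $I$. The dual basis $x_1',x_2',x_3'$ in their span is therefore bounded. Put $Q_i=x_i'x_i^\top$, and let $Q_0$ project onto the orthogonal complement of the span. Then $\sum_{i=0}^3Q_i=I$, $\|Q_i\|\lesssim1$, and $P_kQ_i=Q_i$ whenever $k\ne i$.

For any $i,i'\in\{0,1,2,3\}$, choose $k\in\{1,2,3\}\setminus\{i,i'\}$. Then
$$
Q_i^\top\tilde\Delta Q_{i'}=Q_i^\top(P_k\tilde\Delta P_k)Q_{i'},\qquad Q_i^\top\tilde u=Q_i^\top P_k\tilde u.
$$
Summing over the indices gives $\|v\|_J\lesssim\max_k\|v\|_{J_k}\lesssim\eta$. ∎
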